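# Tell Me Twice: The Complexity of Randomizing Data Given Two Clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative data mining tests each new finding against random datasets that agree with the earlier findings. Hanhijärvi et al. proved that such datasets are hard to generate when the findings are itemset frequencies. For a clustering, they gave a swap algorithm that preserves the margins and the cluster centers of a 0–1 matrix. We show that this tractable case can fail at the second iteration.

We prove a dichotomy for every fixed pattern of overlaps between clusters. Almost uniform sampling takes polynomial time if the incidence matrix of the pattern has full column rank. Otherwise there is no polynomial sampler unless RP = NP. In the latter case, the worst-case time for $m\times n$ datasets is $2^{\Theta(\sqrt{mn})}$ under the randomized Exponential Time Hypothesis. Two crossing clusterings with two clusters each are already hard. They remain hard if the margins are exact but every count within a cluster may deviate by any fixed tolerance. They also remain hard if the first clustering is exact and the second is enforced by an $\ell_1$ penalty of sufficiently large constant weight.

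## 1. Introduction

A dataset often has more than one good clustering. Students can be grouped by subject or by seniority, and fossil sites by age or by region. An analyst who has found two clusterings will want to know which patterns are explained by the two together.

Hanhijärvi et al. [11] proposed a framework for such questions. The data is compared with random datasets that share everything discovered so far. They showed that preserving margins and itemset frequencies is intractable unless RP = NP, by a reduction that uses a growing number of itemsets. Their problem ClusterMargins, which preserves the margins and one clustering, is much easier, because each cluster can be randomized separately.

We ask how far this positive result extends when clusterings accumulate. It extends to the cases that are equivalent to a single clustering by linear algebra. Unless RP = NP, it extends to no other fixed pattern of overlaps.

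**Example.** Figure 1 shows a dataset with four rows. One clustering groups the rows by the first digit of their names, and another groups them by the second digit. All four clusters have the center $(1/2,1/2)$.

| row | $e_1$ | $e_2$ |
|---|---|---|
| 00 | 1 | 0 |
| 01 | 0 | 1 |
| 10 | 0 | 1 |
| 11 | 1 | 0 |

*Figure 1: A dataset with two crossing clusterings.*

The only other dataset with these row margins and centers is the complement, which no single swap can reach.

Now replace each row by a group of rows. The centers leave one degree of freedom in each column: its four group sums can change by a multiple of $(1,-1,-1,1)$. We could remove this freedom by fixing all four sums, but then we would condition on something that neither clustering has told us. If we keep it, the row margins tie the columns together. We will see that these ties can express any Boolean formula.

**Contents of the paper.** Section 2 fixes the notation and Section 3 defines the problems. Section 4 contains the lower bounds.

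- Section 4.1 treats exact preservation. For every fixed overlap pattern without full column rank, sampling is hard, and so is deciding whether a pair of attributes is significant.
- Section 4.2 shows that a fixed tolerance does not help for two crossing clusterings. A tolerance can even make a tractable pattern hard.
- Section 4.3 shows that softening the second clustering does not help when the penalty weight is a large enough constant.

Section 5 gives the matching upper bounds for exact preservation, and Section 6 concludes. All our results concern the worst case.

**Related work.** Swap randomization was brought to data mining by Gionis et al. [10]. Matrices with given margins can be sampled almost uniformly in polynomial time [2, 14]. Fu, Qin and Wang [9] recently proved that the lazy swap chain itself achieves this. Miller and Harrison [17] sample exactly by dynamic programming, and our general upper bound is an adaptation of their recursion.

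The closest lower bounds that we know concern three-way tables with given line sums. Irving and Jerrum [13] proved that their existence problem is NP-complete. De Loera and Onn [3, 4] proved universality for $r\times c\times3$ tables and their Markov bases. An $r\times c\times n$ table can be read as a dataset with $rc$ rows and two clusterings, into $r$ and $c$ clusters. Hardness for two clusterings with *unboundedly many clusters* is thus essentially known. For fixed $r$ and $c$, however, such a dataset has boundedly many rows, and dynamic programming takes polynomial time. Our bounds hold with two clusters per clustering. Preti et al. [19] showed that moves of bounded size do not connect the matrices with given margins and butterfly count. This rules out a class of Markov chains, whereas our conditional bounds apply to all algorithms.

We use several earlier ideas. Freezing entries with a linear functional that the margins force to be maximal follows Deza et al. [5], and related arguments appear in discrete tomography [6]. The gadget in Section 4.1 is a form of two-commodity integral flow [8]. Erdős et al. [7] describe matrices close to a staircase by flows, a view that we adopt in Section 4.2. The vertex blow-up in Section 4.3 is a standard route from optimization to sampling; see [15, 16].

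## 2. Preliminaries

### 2.1 Notation

Throughout, $D$ is the observed 0–1 dataset, of size $m\times n$. For another dataset $M$ of that size, a column $e$ and a set of rows $C$, write
$$\Delta_e(C)=\sum_{t\in C}(M_{te}-D_{te}).$$
The cluster $C$ has the same center in $M$ and $D$ exactly when $\Delta_e(C)=0$ for all $e$. For 0–1 data, the center also determines the variance of each attribute in the cluster.

### 2.2 Designs

Several clusterings cut the rows into *cells*, the classes of their common refinement. A *design* records how the cells form clusters. Formally, it is a finite set of cells with a nonempty list of partitions of that set, such that any two cells are separated by some partition. An *instance* is a dataset together with a map from its rows onto the cells.

Let $A$ be the incidence matrix of a design, with a row for each cluster and a column for each cell. The design is *rigid* if $A$ has full column rank. For two clusterings, $A$ is the incidence matrix of the bipartite graph that joins intersecting clusters. In that case rigidity means that this graph is a forest.

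We use two particular designs on the cells $00,01,10,11$.

- The *square design* has the clusterings $\{00,01\},\{10,11\}$ and $\{00,10\},\{01,11\}$. The kernel of $A$ is spanned by $(1,-1,-1,1)$.
- The *path design* is obtained by splitting the cluster $\{01,11\}$ into $\{01\}$ and $\{11\}$. It is rigid.

### 2.3 Samplers

A *sampler* is a randomized algorithm whose output is within total variation distance $1/4$ of the target distribution. It always receives $D$, so it starts with one valid dataset.

For a CNF formula $\varphi$, let $|\varphi|$ be its number of variables plus clauses. The *randomized Exponential Time Hypothesis* (ETH) says that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $k$ variables in time $O(2^{\delta k})$. By the sparsification lemma [12], it excludes time $2^{o(|\varphi|)}$.

## 3. Problem Statement

The first problem extends ClusterMargins of [11] to several clusterings.

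**Problem 1 (MultiClusterMargins).** *Given an instance $D$, sample uniformly from the set $\Omega(D)$ of datasets that have the row margins of $D$ and satisfy $\Delta_e(C)=0$ for all columns $e$ and clusters $C$.*

The column margins are then preserved as well. The *$p$-value* of an itemset is the fraction of datasets in $\Omega(D)$ in which its frequency is at least its frequency in $D$.

The centers can be relaxed by a tolerance or by a penalty.

**Problem 2 (MultiClusterTolerance).** *Given an instance $D$ and an integer $\tau\ge1$ in unary, sample uniformly from the set $\Omega_\tau(D)$ of datasets that have the row and column margins of $D$ and satisfy $|\Delta_e(C)|\le\tau$ for all columns $e$ and clusters $C$.*

**Problem 3 (SecondClusterSoft).** *Given an instance $D$ of the square design and a weight $w>0$, sample from the datasets that share the row margins and the centers of the first clustering with $D$. The probability of $M$ is proportional to $\exp(-wh(M))$, where*
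$$h(M)=\sum_e\bigl(|\Delta_e(\{00,10\})|+|\Delta_e(\{01,11\})|\bigr).$$

Problem 3 follows the treatment of itemsets in [11]. The tractable constraints stay exact, and the new ones enter through an $\ell_1$ penalty.

## 4. Complexity Results

### 4.1 Exact Centers

**Theorem 1.** *Fix a design that is not rigid. MultiClusterMargins has no polynomial-time sampler unless RP = NP. Under the randomized ETH, it has no sampler running in time $2^{o(\sqrt{mn})}$.*

Computing $p$-values by some method other than sampling does not avoid the difficulty.

**Theorem 2.** *Fix a design that is not rigid. For some $\kappa>0$, it is NP-hard to distinguish whether a given itemset of size two has $p$-value $1$ or $p$-value at most $2^{-\kappa\sqrt{mn}}$.*

The proofs need two lemmas. The first finds the sign pattern of Figure 1 in every design that is not rigid.

**Lemma 3.** *If a design is not rigid, then $\ker A$ contains an integer vector $g$ with at least two positive and two negative entries and the following property. Every integer vector in $\ker A$ with support inside $\operatorname{supp}g$ is an integer multiple of $g$.*

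*Proof.* Choose a nonzero $g\in\ker A$ with minimal support and coprime integer entries. Let $g'$ be an integer kernel vector supported inside $\operatorname{supp}g$. Subtracting a suitable multiple of $g$ from $g'$ gives a kernel vector whose support is a proper subset of $\operatorname{supp}g$. This vector must be zero. The multiple is an integer by coprimality.

The entries of $g$ sum to zero on every cluster, so the support has at least two cells. Some clustering puts these two cells into different clusters. Each of the two clusters contains a positive and a negative entry of $g$. ∎

An *exact cover system* is a list of equations $\sum_{x\in X}x=1$ in 0–1 variables, where every $X$ is nonempty and every variable occurs. An *occurrence* is a pair $(x,X)$ with $x\in X$. The second lemma realizes the solutions of any such system as a set $\Omega(D)$.

**Lemma 4.** *Fix a design that is not rigid, and consider an exact cover system with $k$ occurrences. There is an injective polynomial-time map from its solutions $\xi$ to instances $D(\xi)$ with $O(k)$ rows and $3k$ columns such that*
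$$\Omega(D(\xi))=\{D(\xi'):\xi'\text{ is a solution}\}.$$

*Proof.* Take $g$ from Lemma 3. Name two of its positive cells $00,11$ and two of its negative cells $01,10$. We call these four the *main cells*. In the square design they keep their names.

*Columns.* Let $V$ consist of all occurrences and all equations. Identify its elements with the integers $1,\dots,|V|$, called *levels*, so that the occurrences of each variable are consecutive. Order the occurrences of each variable cyclically, and let $o^+$ and $o^-$ be the successor and predecessor of $o$.

Each occurrence $o=(x,X)$ gives three columns. A column $e$ has a level $\rho_c(e)$ in each main cell $c$, as follows.

| column | $\rho_{00}$ | $\rho_{01}$ | $\rho_{10}$ | $\rho_{11}$ |
|---|---|---|---|---|
| $\alpha_o$ | $o$ | $o$ | $X$ | $X$ |
| $\beta_o$ | $X$ | $X$ | $o$ | $o$ |
| $\gamma_o$ | $o$ | $o^+$ | $o$ | $o^+$ |

Every column satisfies
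$$\rho_{00}(e)-\rho_{01}(e)-\rho_{10}(e)+\rho_{11}(e)=0.\tag{1}$$

Call a 0–1 vector $\lambda$ on the columns *balanced* if, for each main cell $c$ and each level $v$, exactly one column with $\rho_c(e)=v$ has $\lambda_e=1$. At the level of an occurrence $o$, the four conditions say that
$$\lambda_{\alpha_o}=\lambda_{\beta_o}=1-\lambda_{\gamma_o}=1-\lambda_{\gamma_{o^-}}.\tag{2}$$
This value is therefore the same for all occurrences of a variable $x$, and we call it $\xi_x$. At the level of an equation $X$, the conditions say that $\sum_{x\in X}\xi_x=1$. Hence balanced vectors correspond bijectively to solutions.

*Rows.* A main cell $c$ has $|g_c|$ rows for each level $v$. For such a row $t$, define the weights
$$\omega_{te}=\frac{\rho_c(e)-v}{|g_c|}.$$
Any other cell $c\in\operatorname{supp}g$ has $|g_c|$ rows, with all weights zero. A cell outside $\operatorname{supp}g$ has a single row, filled with zeros.

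Let $\lambda$ correspond to $\xi$. In the cells of $\operatorname{supp}g$, the dataset $D(\xi)$ has a one at each entry of positive weight and a zero at each entry of negative weight. Entries of weight zero are called *free*. A free entry of column $e$ in cell $c$ equals $\lambda_e$ if $g_c>0$, and $1-\lambda_e$ if $g_c<0$.

*All solutions give the same statistics.* Column $e$ has exactly $|g_c|$ free entries in cell $c$. Its sum over that cell is thus a constant plus $g_c\lambda_e$. Since $Ag=0$, the cluster sums do not depend on $\lambda$.

The sum of a row at level $v$ in a main cell $c$ is a constant plus or minus $\sum_{\rho_c(e)=v}\lambda_e$, and this last sum is $1$. The other row sums depend only on $\sum_e\lambda_e$, which is $|V|$.

*There are no other datasets.* Let $D=D(\xi)$ and $M\in\Omega(D)$. The zero rows stay zero. By Lemma 3, there are integers $\delta_e$ with $\Delta_e(c)=\delta_eg_c$ for all cells $c$. Since the row sums agree, the term $v$ in the weights contributes nothing to the following sum, and (1) gives
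$$\sum_{t,e}\omega_{te}(M_{te}-D_{te})=\sum_e\delta_e\sum_{c\text{ main}}\operatorname{sign}(g_c)\,\rho_c(e)=0.\tag{3}$$
Every term on the left is nonpositive, by the definition of $D$. So all terms vanish, and $M$ differs from $D$ only in free entries.

Put $\lambda'_e=\lambda_e+\delta_e$. The free entries of $M$ in column $e$ and cell $c$ have average $\lambda'_e$ if $g_c>0$, and $1-\lambda'_e$ if $g_c<0$. This average is an integer. It is therefore $0$ or $1$, and all of those entries equal it. Finally, the row sums in the main cells show that $\lambda'$ is balanced. Thus $M=D(\xi')$ for a solution $\xi'$. ∎

*Proof of Theorem 1.* Let $\varphi$ be a 3-CNF formula with $Z$ satisfying assignments. Add $|\varphi|$ unused variables and one further variable $x_0$. Let $\psi$ have the clause $\neg x_0\vee K$ for each clause $K$ of $\varphi$, and the clause $x_0\vee\neg x$ for each variable $x\ne x_0$. The satisfying assignments of $\psi$ are the zero assignment and $2^{|\varphi|}Z$ assignments with $x_0=1$.

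We convert $\psi$ to an exact cover system. For each variable $x$, introduce $\bar x$ and the equation $x+\bar x=1$. For each clause $K$, introduce a variable $y_{K,a}$ for every assignment $a$ to the variables of $K$ that satisfies $K$. Impose
$$\sum_a y_{K,a}=1,\qquad \bar x+\sum_{a:\,a(x)=1}y_{K,a}=1\quad\text{for each variable $x$ of $K$}.$$
The solutions correspond bijectively to the satisfying assignments of $\psi$. There are $O(|\varphi|)$ occurrences, because each clause has at most four variables.

Let $D$ be the instance that Lemma 4 gives for the zero assignment. Run the sampler, and accept if it returns a member of $\Omega(D)$ other than $D$. If $Z=0$, we never accept. If $Z>0$, we accept with probability at least $1/2-1/4$. Since $m,n=O(|\varphi|)$, both claims follow. ∎

*Proof of Theorem 2.* Append to this instance a column $z$ that is the indicator of cell $00$. In any dataset with the same statistics, the cell sums of $z$ change by $\delta g$ for some $\delta$. The column is full in cell $00$, so $\delta\le0$. It is empty in cell $11$, so $\delta\ge0$. Hence $z$ never changes, and the other columns vary exactly as before.

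Let $o$ be an occurrence of $x_0$. The frequency of $\{z,\gamma_o\}$ is a constant plus $g_{00}(1-x_0)$. Its $p$-value is therefore $1/(1+2^{|\varphi|}Z)$. ∎

We note two further properties of the construction for the square design.

First, no local move suffices, and this needs no complexity assumption. Apply Lemma 4 to the system $x_1+x_2=1,\dots,x_{k-1}+x_k=1$. Then $\Omega(D)$ has exactly two members. They differ in every free entry, and hence in every row and every column.

Second, the clusterings can be made fixed points of the $k$-means iteration. Given an instance with $n$ columns, append $n+1$ copies of the indicator of $\{10,11\}$ and $n+1$ copies of the indicator of $\{01,11\}$. The centers freeze these columns. Since the four cells have equal size, the squared distance from a row to its own center is at most $n+(n+1)/4$, in either clustering. Its squared distance to the other center is at least $5(n+1)/4$.

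### 4.2 Centers with a Tolerance

The identity (3) depends on exact constraints. With a tolerance, the observed dataset lies in the middle of every allowed interval, so no cluster constraint is tight at $D$. Nevertheless, the problem stays hard.

**Theorem 5.** *Consider the square design or the path design. For every fixed $\tau\ge1$, MultiClusterTolerance has no polynomial-time sampler unless RP = NP. For some constant $\kappa>0$, the same holds when $\tau$ is part of the input and satisfies $\tau\ge m^\kappa$.*

The path design is rigid, so its exact problem is polynomial by Theorem 12 below. Allowing an error of one thus turns an easy problem into a hard one.

The proof uses counting in place of feasibility. We build a long staircase in which there are many ways to displace ones. Most datasets use the entire tolerance to displace as many ones as possible, and they spread the displacement as evenly as possible. An even spread will encode a satisfying assignment. We begin with the combinatorial problem behind this encoding.

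**Lemma 6.** *From a 3-CNF formula $\varphi$ one can compute in polynomial time a vector $y^0\in\{-1,0,1\}^S$ and pairs $(I_e,J_e)_{e\in E}$ of nonempty intervals of $\{1,\dots,S\}$ with the following properties. In each pair, $|I_e|=|J_e|$ and $I_e$ lies entirely to the left of $J_e$. Moreover, for*
$$y(\lambda)=y^0+\sum_{e\in E}\lambda_e(\mathbf 1_{I_e}-\mathbf 1_{J_e}),$$

1. *if $\varphi$ is satisfiable, then $y(\lambda)\in\{0,1\}^S$ for some $\lambda\in\{0,1\}^E$;*
2. *a satisfying assignment can be read from any $\lambda\in\mathbb Z^E$ with $y(\lambda)\in\{0,1\}^S$.*

*Proof.* Call the coordinates *slots*. For a variable $x$ with $d$ occurrences, lay out a pair $(I_x,J_x)$ of intervals with $d+1$ new slots each. Give each positive occurrence its own slot in $I_x$, and each negative occurrence its own slot in $J_x$. For a clause with leftmost slot $s$, add the pair $(\{s\},\{s'\})$ for each of its other slots $s'$. Let $y^0$ be $\sum_x\mathbf 1_{J_x}$ minus the indicator of the leftmost slots of the clauses.

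Suppose $y(\lambda)\in\{0,1\}^S$. An unassigned slot of $I_x$ has the value $\lambda_x$, so $\lambda_x$ is a truth value. The sum of $y(\lambda)$ over the slots of a clause is its number of true literals minus one. This sum is nonnegative, which proves claim 2.

For claim 1, let the $\lambda_x$ be a satisfying assignment. In each clause whose leftmost literal is false, set $\lambda_e=1$ on one pair that leads to a true literal. Set $\lambda_e=0$ on all other clause pairs. Every slot then has the value $0$ or $1$. ∎

**The dataset.** Put
$$\mu=\tau|E|+2,\qquad T=\tau+1,\qquad H=8T|E|,\qquad \nu=1+|E|+H.$$
Let $\Lambda\ge2$ be an integer to be chosen later, and let $L=S\Lambda$. We use the *positions* $0,\dots,L$. The *cut* $\ell\in\{1,\dots,L\}$ lies between positions $\ell-1$ and $\ell$. Slot $s$ owns the $\Lambda$ cuts with $(s-1)\Lambda<\ell\le s\Lambda$.

Each column has a position $\rho_c$ in each cell $c$. There are three kinds of columns.

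- For each $e\in E$ there is a *main column* $e$. If $I_e=(i,i']$ and $J_e=(j,j']$, then $(\rho_{00},\rho_{01},\rho_{10},\rho_{11})=\Lambda\,(i,i',j,j')$.
- For each position $p$ there is a *ruler column* $z_p$, at position $p$ in all cells.
- For each $e\in E$ and each cell $c$ there are $2T$ *helper columns*, at position $\rho_c(e)$ in all cells.

There are $H$ helpers and $n=L+\nu$ columns in all. In any cell, at most $\nu$ columns share a position. A position that is not a multiple of $\Lambda$ holds only its ruler column.

Put $R=6n^7(S\mu)^2$. We first define a base matrix $B$ with two kinds of rows. Positions in a row always refer to the cell of that row.

- For each cut $\ell$, there are $R$ *staircase rows* in cell $00$. They have ones exactly in the columns at positions $\ge\ell$.
- For each helper $u$ of $(e,c)$, with $p=\rho_c(e)$, there are two *port rows*. The first is in cell $c$ and the second is in cell $00$. Both have ones at positions $>p$, zeros at positions $<p$, and a single one at position $p$. That one is in column $u$ in the first row, and in column $z_p$ in the second.

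Two operations preserve the row sums. *Shifting* a staircase row of cut $\ell$ moves a one from $z_\ell$ to $z_{\ell-1}$. *Opening* the helper $u$ moves a one from $u$ to $e$ in its first row, and from $z_p$ to $u$ in its second row. Thus opening gives $e$ an extra one in cell $c$, takes a one from $z_p$ in cell $00$, and preserves the column sum of $u$.

Let $U_e=(i,j']$ be the smallest interval containing $I_e\cup J_e$, and set
$$F^0_s=\mu-1+y^0_s-\tau\,|\{e:s\in U_e\}|.$$
Then $0\le F^0_s\le\mu$. The dataset $D$ is obtained from $B$ by opening $T$ helpers of every $(e,c)$ and shifting $F^0_s$ rows at every cut of every slot $s$.

**Flux.** The *flux* of a row at cut $\ell$ is the largest number of ones that it could have at positions $\ge\ell$, given its row sum, minus the number that it has there. This is a nonnegative integer. The flux of a dataset at a cut is the sum of the fluxes of its rows.

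The rows of $B$ have zero flux, and opening a helper does not change this. A shifted row has flux one at its own cut and zero elsewhere. So $D$ has flux $F^0_s$ at each cut of slot $s$.

Let $\Gamma=S(\mu-1)+\sum_sy^0_s$, and note that $\Gamma\le S\mu$. Call a vector $F\in\mathbb Z^S$ *flat* if it has sum $\Gamma$ and all its entries lie in $\{\mu-1,\mu\}$.

**Lemma 7.** *Let $M\in\Omega_\tau(D)$. Its flux has the same value $F_s(M)$ at all cuts of slot $s$, and $\sum_sF_s(M)\le\Gamma$. If $F(M)$ is flat, then a satisfying assignment of $\varphi$ can be read from $M$.*

*Proof.* Since $M$ and $D$ have the same row and column margins, the flux of $M$ at cut $\ell$ exceeds that of $D$ by
$$d_\ell=\sum_{e\in E}\ \sum_{c:\,\rho_c(e)<\ell}\Delta_e(c).\tag{4}$$
Rulers and helpers contribute nothing, because each has the same position in all cells. The positions in (4) are multiples of $\Lambda$, so $d_\ell$ is constant on each slot.

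Fix $e$, and write $a=\Delta_e(\{00,01\})$ and $b=\Delta_e(\{00,10\})$. Both are at most $\tau$. The contribution of $e$ to (4) is $\Delta_e(00)$ on $I_e$, is $a$ between $I_e$ and $J_e$, and is $a+\Delta_e(10)$ on $J_e$. It is zero outside $U_e$. Summed over the slots, this gives
$$(j-i)\,a+|I_e|\,b\le\tau|U_e|,$$
with equality only if $a=b=\tau$. Hence $\sum_sF_s(M)\le\Gamma$.

If the sum equals $\Gamma$, then $a=b=\tau$ for every $e$. There are then integers $\lambda_e$ with
$$\bigl(\Delta_e(00),\Delta_e(01),\Delta_e(10),\Delta_e(11)\bigr)=(\tau+\lambda_e,\,-\lambda_e,\,-\lambda_e,\,\lambda_e-\tau).\tag{5}$$
The contribution of $e$ becomes $\tau\mathbf 1_{U_e}+\lambda_e(\mathbf 1_{I_e}-\mathbf 1_{J_e})$. Therefore $F_s(M)=\mu-1+y_s(\lambda)$. If $F(M)$ is flat, claim 2 of Lemma 6 applies. ∎

The next two lemmas compare the number of datasets of flux $F$ with
$$W(F)=\prod_{s=1}^S\left(\frac{R^{F_s}}{F_s!}\right)^{\Lambda}.$$
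It is essential that their error factors do not depend on $\Lambda$.

**Lemma 8.** *If $\varphi$ is satisfiable, then $|\Omega_\tau(D)|\ge W(F^*)/2$ for some flat vector $F^*$.*

*Proof.* Take $\lambda\in\{0,1\}^E$ from claim 1 of Lemma 6, and let $F^*_s=\mu-1+y_s(\lambda)$. This vector is flat, since $y(\lambda)$ and $y^0$ have the same sum. Define numbers $\Delta_e(c)$ by (5) and $d_\ell$ by (4). Then $|\Delta_e(c)|\le T$. As computed above, $d_\ell=F^*_s-F^0_s$ at the cuts of slot $s$. Formula (4) also gives $d_0=d_{L+1}=0$.

Starting from $B$, open $T+\Delta_e(c)$ helpers of each $(e,c)$, and shift any $F^*_s$ rows at each cut of slot $s$. The row sums are those of $D$. We check the columns.

- A main column has the deviations (5). They sum to zero, and they are within the tolerance on every cluster of both designs.
- A helper keeps its column sum and deviates by at most one on any cluster.
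- The ruler $z_p$ changes only inside cell $00$. Its sum differs from that in $D$ by
$$d_{p+1}-d_p-\sum_{(e,c):\,\rho_c(e)=p}\Delta_e(c)=0.$$

So all these datasets lie in $\Omega_\tau(D)$. Since $R\ge2\mu^2L$, their number is at least
$$\prod_s\binom{R}{F^*_s}^{\Lambda}\ge W(F^*)\,(1-\mu/R)^{\mu L}\ge W(F^*)/2.\qquad∎$$

**Lemma 9.** *Let $F$ be a nonnegative integer vector with sum at most $\Gamma$. At most $2\nu^{2H+2S\mu}\,W(F)$ datasets $M\in\Omega_\tau(D)$ have $F(M)=F$.*

*Proof.* We first count the possible contents of a single row. Its *total flux* is the sum of its fluxes over all cuts.

The row sum and the fluxes determine the number of ones at each position. With total flux zero, a staircase row thus has one possible content, and a port row has at most $\nu$.

If a row has positive flux at a cut, then it has a one below the cut and a zero above it. Exchanging the two lowers the total flux. Hence a row has at most $\nu n^{2k}\le n^{3k}$ contents of total flux $k\ge1$.

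A staircase row of cut $\ell$ with zero flux at $\ell$ has zero flux everywhere. So if its total flux is one, it arises from the base row by moving a one from position $\ell$ to position $\ell-1$. There are at most $\nu$ ways to do this if $\ell$ is the first or last cut of a slot. Otherwise there is exactly one way.

Call a row *irregular* if it is a staircase row of total flux at least two, or a port row of total flux at least one. Fix the irregular rows and their contents. Suppose that they have flux $k_\ell$ at cut $\ell$, and let $k=\sum_\ell k_\ell$. Write $s(\ell)$ for the slot of $\ell$. The other rows can be filled in at most
$$\nu^{2H}\,\nu^{2\sum_sF_s}\prod_\ell\binom{R}{F_{s(\ell)}-k_\ell}\ \le\ \nu^{2H+2S\mu}\,W(F)\left(\frac{S\mu}{R}\right)^{k}$$
ways. Here we used $\binom R{f-j}\le(R^f/f!)(f/R)^j$ and $F_s\le S\mu$.

It remains to sum $(S\mu/R)^k$ over all choices of irregular rows and contents. Put $\eta=n^3S\mu/R\le1/2$. The sum is at most
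$$\Bigl(1+\sum_{j\ge1}\eta^j\Bigr)^{2H}\Bigl(1+\sum_{j\ge2}\eta^j\Bigr)^{LR}\le\exp(4H\eta+2LR\eta^2).$$
Since $H,L\le n$, the choice of $R$ makes the exponent at most $1/12+1/3<\ln2$. ∎

*Proof of Theorem 5.* Suppose that $\varphi$ is satisfiable, and take $F^*$ from Lemma 8. The function $\pi(j)=\mu^j/j!$ is maximal at $j=\mu-1$ and $j=\mu$. At every other nonnegative integer it is at most $\mu/(\mu+1)$ times its maximum. We have
$$W(F)=\Bigl((R/\mu)^{\sum_sF_s}\prod_s\pi(F_s)\Bigr)^{\Lambda}.$$

Let $F$ have sum at most $\Gamma$, and suppose that it is not flat. Then either its sum is smaller than that of $F^*$, or one of its entries does not maximize $\pi$. Since $R\ge\mu+1$, in both cases
$$W(F)\le\Bigl(\frac{\mu}{\mu+1}\Bigr)^{\Lambda}W(F^*)\le2^{-\Lambda/\mu}\,W(F^*).$$

There are at most $(S\mu+1)^S$ such vectors. By Lemmas 7–9, the fraction of datasets in $\Omega_\tau(D)$ whose flux is not flat is at most
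$$4\,(S\mu+1)^S\,\nu^{2H+2S\mu}\,2^{-\Lambda/\mu}.$$
The numbers $S,\mu,H,\nu$ are polynomial in $|\varphi|$ and $\tau$, and they do not depend on $\Lambda$. So a polynomial choice of $\Lambda$ makes this fraction at most $1/4$. The whole instance then has size polynomial in $|\varphi|$ and $\tau$.

A sampler returns a dataset with flat flux with probability at least $1/2$. Lemma 7 turns it into a satisfying assignment, which we can verify. A polynomial sampler would thus put 3-SAT in RP. For the last claim of the theorem, take $\tau=|\varphi|$. ∎

### 4.3 Soft Centers

**Theorem 10.** *There is an absolute constant $w_0$ such that, for every fixed $w\ge w_0$, SecondClusterSoft has no polynomial-time sampler unless RP = NP.*

With a constant weight, a sample may violate many constraints. We show that the first clustering confines the effect of each violation to a bounded part of the construction in Lemma 4.

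Let $G$ be a graph without isolated vertices. Take the exact cover system with an equation $x_a+x_b+x_{ab}=1$ for each edge $ab$. Its solutions correspond to the independent sets $I$ of $G$. Let $D_I$ be the datasets of Lemma 4 for the square design, and let $D=D_\emptyset$. Write $\iota(G)$ for the number of independent sets.

**Lemma 11.** *Suppose that $G$ has $k$ vertices and degrees at most $d$, and let $K=24d^2(d+1)$. From each dataset $M$ allowed in Problem 3, one can compute in polynomial time an independent set $I(M)$. Under the distribution of Problem 3, every independent set $I$ satisfies*
$$\Pr[I(M)=I]\le\frac{(1+e^{-w/K})^{Kk}}{\iota(G)}.$$

*Proof.* Divide the levels into *groups*. The occurrences of one variable form a group, and each equation is a group by itself. Groups are intervals of at most $d$ levels, and we number them in increasing order.

For each column $e$ and each $i\in\{0,1\}$, the levels $\rho_{i0}(e)$ and $\rho_{i1}(e)$ lie in the same group. Give an entry of column $e$ in the cluster $\{i0,i1\}$ a new weight: the number of this group minus the number of the group of its row. The weighted sum of a dataset is determined by the row margins and the first clustering. The dataset $D$ has ones at the positive weights and zeros at the negative weights.

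As in (3), an entry can therefore differ from $D$ only if the level of its row and the level of its column in that cell lie in the same group. Call such entries *changeable*. Each column has at most $4d$ of them.

Call a column *faulty* if it contributes to $h(M)$. There are at most $h(M)$ faulty columns. Every other column has cell deviations $\delta_e(1,-1,-1,1)$ for an integer $\delta_e$. Call a variable *clean* if none of the columns of its occurrences is faulty.

Let $x$ be clean, and sum $\omega_{te}(M_{te}-D_{te})$ over the rows of its group. The row terms cancel, as in (3). If $\rho_c(e)$ lies in this group, then all changes of column $e$ in cell $c$ occur in these rows. Otherwise none of them does. The sum thus equals $\sum\rho_c(e)\Delta_e(c)$, taken over the pairs $(e,c)$ with $\rho_c(e)$ in the group.

The two terms of $\alpha_o$ cancel, and so do the two terms of $\beta_o$. The four terms of $\gamma_o$ cancel by (1). Hence only free entries have changed in these rows. In the rows of an equation, all changeable entries are free. It follows that the columns of $x$ differ from $D$ only in free entries.

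As in Lemma 4, each of these columns has a value $\lambda'_e\in\{0,1\}$, and the row sums in the group of $x$ give (2). So the columns of a clean variable are exactly those prescribed by some value $\xi_x\in\{0,1\}$. If all three variables of an equation are clean, a row at its level shows that their values satisfy it.

Call a vertex $a$ *sound* if all variables in all equations containing $x_a$ are clean. Let $I(M)$ consist of the sound vertices with $\xi_{x_a}=1$. This set is independent.

The columns of $x_a$ agree with $D_{I(M)}$ when $a$ is sound. The columns of $x_{ab}$ agree with it when both $a$ and $b$ are sound. A faulty column makes at most $d+1$ vertices unsound, and each unsound vertex accounts for at most $6d$ columns. Thus $M$ differs from $D_{I(M)}$ in at most $Kh(M)$ entries, all of them changeable.

There are at most $Kk$ changeable entries in total. Summing over their subsets gives
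$$\sum_{M:\,I(M)=I}e^{-wh(M)}\le(1+e^{-w/K})^{Kk}.$$
The normalizing constant is at least $\iota(G)$, because $h(D_I)=0$ for every $I$. ∎

*Proof of Theorem 10.* For some $\varepsilon>0$, the following problem is NP-hard [1]. We are given an integer $\theta$ and a graph $G_0$ with $k$ vertices and degrees at most three. We must distinguish whether its independence number is at least $\theta$ or less than $\theta-\varepsilon k$. We may assume that $G_0$ has no isolated vertices.

Let $q=\lceil3/\varepsilon\rceil$. Form $G$ by replacing each vertex with $q$ copies and each edge with a complete bipartite graph. Apply Lemma 11 with $d=3q$, and choose $w_0$ so that $(1+e^{-w_0/K})^{Kq}\le2$. An independent set of $G$ projects to an independent set of $G_0$.

Suppose that $G_0$ has an independent set of size $\theta$. Then $\iota(G)\ge2^{q\theta}$. The number of independent sets of $G$ whose projection has fewer than $\theta-\varepsilon k$ vertices is at most
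$$2^k\,2^{q(\theta-\varepsilon k)}\le2^{-2k}\,\iota(G).$$
For $w\ge w_0$, Lemma 11 shows that $I(M)$ is such a set with probability at most $2^{-k}\le1/4$.

A sampler therefore yields an independent set of $G_0$ of size at least $\theta-\varepsilon k$ with probability at least $1/2$. In the other case of the gap problem, no such set exists. Hence a polynomial sampler implies RP = NP. ∎

## 5. Algorithms

We now show that Theorem 1 is tight, both in its class of designs and in its running time. Both algorithms are direct adaptations of known methods.

### 5.1 Preserving a Rigid Design

**Theorem 12.** *For rigid designs, MultiClusterMargins has a polynomial-time sampler.*

*Proof.* For each column $e$, the constraints say that $(\Delta_e(c))_c\in\ker A=\{0\}$. So $\Omega(D)$ is the product, over the cells, of the sets of 0–1 matrices with the row and column margins of that cell. Each factor can be sampled within any total variation distance $\epsilon$ in time polynomial in $m$, $n$ and $1/\epsilon$ [2, 14]. Take $\epsilon=1/(4m)$. ∎

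By [9], it is enough to run the lazy swap chain inside each cell. This is essentially the Cluster-Swap algorithm of [11], applied to the common refinement.

### 5.2 Preserving an Arbitrary Design

**Theorem 13.** *For every fixed design, MultiClusterMargins has a sampler running in time $2^{O(\sqrt N)}(mn)^{O(1)}$, where $N\le mn$ is the number of ones in $D$.*

*Proof.* We follow [17] and fill the columns one at a time. Rows of the same cell with the same remaining sum are interchangeable. The number of completions thus depends only on the current column and on a *state*, which lists the multiset of nonzero remaining row sums in each cell. Each multiset is a partition of an integer at most $N$. There are $2^{O(\sqrt N)}$ such partitions, and hence $2^{O(\sqrt N)}$ states.

Let $n_{c,r}$ be the number of rows of cell $c$ with remaining sum $r\ge1$, and suppose that $k_{c,r}$ of them receive a one. The old and new states determine the numbers $k_{c,r}$, from the largest $r$ downwards. A transition is allowed if these numbers give the right total in every cluster. It is then realized by $\prod_{c,r}\binom{n_{c,r}}{k_{c,r}}$ columns.

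A backward recursion computes all numbers of completions within the stated time. We then go forward, choosing each transition in proportion to the number of datasets that use it, and choosing the rows uniformly. ∎

## 6. Conclusions

Preserving one clustering is easy because the dataset splits into independent parts. For a fixed design, exact randomization is polynomial when the same splitting occurs on the common refinement. Otherwise it is not polynomial unless RP = NP, and under the randomized ETH the dynamic program is optimal up to the constant in the exponent. For two crossing clusterings, hardness persists with any fixed tolerance, and with a sufficiently strong constant penalty on the second clustering.

Several questions remain open. Our constant $w_0$ is large, and we do not know the complexity of Problem 3 for small $w$, or of the variant in which both clusterings are soft. We have not classified all designs under a tolerance, where the path design shows that rank is no longer the criterion. Finally, our hard datasets are nearly nested inside each cell, so efficient methods may still exist for data far from this shape.

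## References

[1] P. Berman and M. Karpinski. On some tighter inapproximability results. In *ICALP*, 1999.

[2] I. Bezáková, N. Bhatnagar, and E. Vigoda. Sampling binary contingency tables with a greedy start. *Random Structures & Algorithms*, 30, 2007.

[3] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.*, 17, 2006.

[4] J. A. De Loera and S. Onn. Markov bases of three-way tables are arbitrarily complicated. *J. Symbolic Comput.*, 41, 2006.

[5] A. Deza, A. Levin, S. M. Meesum, and S. Onn. Optimization over degree sequences. *SIAM J. Discrete Math.*, 32, 2018.

[6] C. Dürr, F. Guiñez, and M. Matamala. Reconstructing 3-colored grids from horizontal and vertical projections is NP-hard. *SIAM J. Discrete Math.*, 26, 2012.

[7] P. L. Erdős, E. Győri, T. R. Mezei, I. Miklós, and D. Soltész. Half-graphs, other non-stable degree sequences, and the switch Markov chain. *Electron. J. Combin.*, 28, 2021.

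[8] S. Even, A. Itai, and A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM J. Comput.*, 5, 1976.

[9] W. Fu, Q. Qin, and G. Wang. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636, 2026.

[10] A. Gionis, H. Mannila, T. Mielikäinen, and P. Tsaparas. Assessing data mining results via swap randomization. *ACM Trans. Knowl. Discov. Data*, 1(3), 2007.

[11] S. Hanhijärvi, M. Ojala, N. Vuokko, K. Puolamäki, N. Tatti, and H. Mannila. Tell me something I don't know: Randomization strategies for iterative data mining. In *KDD*, 2009. arXiv:2006.09467.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63, 2001.

[13] R. W. Irving and M. R. Jerrum. Three-dimensional statistical data security problems. *SIAM J. Comput.*, 23, 1994.

[14] M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 51, 2004.

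[15] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 43, 1986.

[16] M. Luby and E. Vigoda. Fast convergence of the Glauber dynamics for sampling independent sets. *Random Structures & Algorithms*, 15, 1999.

[17] J. W. Miller and M. T. Harrison. Exact sampling and counting for fixed-margin matrices. *Ann. Statist.*, 41, 2013.

[18] G. Preti, G. De Francisci Morales, and M. Riondato. Alice and the caterpillar: A more descriptive null model for assessing data mining results. In *ICDM*, 2022.

[19] G. Preti, G. De Francisci Morales, and M. Riondato. An impossibility result for Markov chain Monte Carlo sampling from micro-canonical bipartite graph ensembles. arXiv:2308.10838, 2023.
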